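\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\mat}[1]{\boldsymbol{#1}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\prob}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}

\title[A One-Dimensional Analysis of MDR]{A One-Dimensional Analysis of\\
Semidefinite Rounding for Robust PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  A direction of maximum mean absolute deviation is hard to compute, but
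  McCoy and Tropp showed that rounding a semidefinite program approximates
  the maximum within any factor below $\sqrt{2/\pi}$.  This paper gives a
  simpler proof of their theorem, with the same algorithm and the same
  constants.  The existing analysis rests on correlations between pairs of
  rounded Gaussian variables.  We show that, at an optimal point of the
  program, the rounding loss is bounded by a weighted sum of squares with
  one term for each observation.  The theorem then follows from Markov's
  inequality and two moments of a single normal variable.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Principal component analysis (PCA) measures spread by a sum of squares, so a
few distant observations can decide its outcome.  One remedy is to sum
absolute values instead.  For an $n\times p$ matrix $\mat X$ whose rows
$\vec x_i$ are the observations, this leads to the problem
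\begin{equation}\label{eq:md}
  \norm{\mat X}_{2\to1}
  =\max_{\norm{\vec v}_2=1}\norm{\mat X\vec v}_1
  =\max_{\norm{\vec v}_2=1}\sum\nolimits_{i=1}^n\abs{\ip{\vec x_i,\vec v}}.
\end{equation}
McCoy and Tropp~\cite{MT} observed that~\eqref{eq:md} is \textsf{NP}-hard,
and they proposed an approximation algorithm called \emph{maximum mean
absolute deviation rounding} (MDR).  Their main theorem says that, with high
probability, MDR finds a direction whose spread is at least
$(1-\varepsilon)\sqrt{2/\pi}$ times the maximum.

Their proof quotes the $2/\pi$ bound for Gaussian sign
rounding~\cite{Nesterov,AN}.  The simplest proof of that bound known to us,
the method of Rietz~\cite{Rietz}, computes a bivariate Gaussian expectation
for each pair of observations.  Our aim is to prove the theorem without any
calculation involving a joint distribution.

\subsection{One Observation at a Time}

The rounding bound of~\cite{Nesterov,AN} is valid at every feasible point of
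the semidefinite program (SDP), whereas MDR only rounds an \emph{optimal}
point.  On the range of an optimal point, the Gram matrix $\mat X\mat X^*$
acts as a diagonal matrix.  Its entries $\lambda_i$ are nonnegative, and they
sum to the optimal value $\alpha_\star^2$.  As a consequence, if we round any
vector $\vec h$ in this range, the resulting direction $\vec v$ satisfies
\begin{equation}\label{eq:idea}
  \norm{\mat X\vec v}_1^2\ \ge\
  \alpha_\star^2-\sum\nolimits_{i=1}^n\lambda_i\,(1-\abs{h_i})^2 .
\end{equation}
This inequality is deterministic.  It charges each observation for the
squared distance from $h_i$ to its sign.  When $h_i$ is centered normal with
variance $2/\pi$, that squared distance has mean $1-2/\pi$, and Markov's
inequality finishes the proof.

\subsection{Road map}

Section~\ref{sec:mdr} states the algorithm and the theorem, along with an
extension that the new argument provides.  Section~\ref{sec:prev} compares
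the argument with earlier ones and identifies what it borrows.  The complete
proof, which relies on no cited result, is in Appendix~\ref{sec:proof}.

\subsection{Notation}

All scalars are real.  The transpose of $\mat A$ is $\mat A^*$, and its $i$th
row is $\vec a_i$.  We write $\norm{\cdot}_1$ and $\norm{\cdot}_2$ for the
$\ell_1$ and $\ell_2$ vector norms.  The function $\sgn$ acts entrywise, with
$\sgn(0)=1$.

\section{The Guarantee for MDR}
\label{sec:mdr}

\subsection{The Algorithm}

Algorithm~1 restates the procedure of~\cite{MT}.  As is implicit there, we
assume that $\mat X\ne\mathbf 0$.  Should the denominator in Step~2 vanish,
$\vec v^{(k)}$ may be any fixed unit vector.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm 1: MDR (McCoy and Tropp)}\\
\textsc{Input:} A nonzero $n\times p$ matrix $\mat X$ and a number $K$ of
trials.\\
\textsc{Output:} A unit vector $\vec v_\star$ and a number $\alpha_\star$.
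\begin{enumerate}
\item Compute an $n\times n$ matrix $\mat R$ for which
  $\mat Z=\mat R\mat R^*$ is optimal in
  \begin{equation}\label{eq:sdp}
    \text{maximize } \trace(\mat X\mat X^*\mat Z)
    \quad\text{subject to } \mat Z\succcurlyeq\mathbf 0,\
    [\mat Z]_{ii}=1\text{ for all } i.
  \end{equation}
  Let $\alpha_\star$ be the square root of the optimal value.
\item For $k=1,\dots,K$, draw an independent standard normal vector
  $\vec g^{(k)}\in\mathbb R^n$, and form
  \[
    \vec y^{(k)}=\sgn(\mat R\vec g^{(k)}),\qquad
    \vec v^{(k)}=\mat X^*\vec y^{(k)}/\norm{\mat X^*\vec y^{(k)}}_2 .
  \]
\item Let $\vec v_\star$ be a vector $\vec v^{(k)}$ for which
  $\norm{\mat X\vec v^{(k)}}_1$ is largest.
\end{enumerate}
\end{minipage}}
\end{center}

The result that we reprove is~\cite[Thm.~2.2]{MT}.

\begin{theorem}[McCoy--Tropp]\label{thm:mdr}
  The output of Algorithm~1 satisfies
  $\alpha_\star\ge\norm{\mat X}_{2\to1}$.  Furthermore, for each
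  $\theta\le1$,
  \[
    \prob\Bigl(\norm{\mat X\vec v_\star}_1\le
      \theta\sqrt{2/\pi}\,\alpha_\star\Bigr)
    \le \mathrm e^{-2K(1-\theta^2)/\pi}.
  \]
\end{theorem}

For $\theta\in[0,1]$, the proof passes through the smaller bound
$\bigl((\pi-2)/(\pi-2\theta^2)\bigr)^K$.  For example, $38$ trials give
$\norm{\mat X\vec v_\star}_1>0.75\,\norm{\mat X}_{2\to1}$ with probability at
least $0.999$, where the exponential bound asks for $94$.

\subsection{Extension to Other Distributions}
\label{sec:ext}

The normal law enters the proof only through two scalar moments.  The same
argument therefore covers other rounding vectors, with no assumption of
rotation invariance or of independent entries.

\begin{proposition}\label{prop:ext}
  Let $0<\kappa<1$, and let $\vec g$ be a random vector with
  $\E\abs{\ip{\vec r,\vec g}}\ge\kappa$ and $\E\ip{\vec r,\vec g}^2\le1$ for
  every unit vector $\vec r$.  If Step~2 of Algorithm~1 uses independent
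  copies of $\vec g$, then, for each $\theta\in[0,1]$,
  \[
    \prob\bigl(\norm{\mat X\vec v_\star}_1\le\theta\kappa\alpha_\star\bigr)
    \le\mathrm e^{-K\kappa^2(1-\theta^2)}.
  \]
\end{proposition}

For instance, a vector of independent uniform signs satisfies the hypothesis
with $\kappa=1/\sqrt2$, by Szarek's sharp form of the Khintchine
inequality~\cite{Szarek}.

\section{Previous Work}
\label{sec:prev}

We first recall the existing routes to Theorem~\ref{thm:mdr}.  We then credit
the optimality condition that we use and describe what it saves.

\subsection{Antecedents: The Arcsine Formula and the Rietz Method}

The central input in~\cite{MT} is the estimate
\begin{equation}\label{eq:nesterov}
  \E\norm{\mat X^*\sgn(\mat R\vec g)}_2^2\ \ge\
  \frac2\pi\trace(\mat X\mat X^*\mat R\mat R^*),
\end{equation}
which holds for standard normal $\vec g$ and every $\mat R$ with unit rows.
McCoy and Tropp combine it with the identity
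$\norm{\mat X}_{2\to1}^2=\norm{\mat X\mat X^*}_{\infty\to1}$ and a
Paley--Zygmund inequality for bounded random variables.

Nesterov~\cite{Nesterov} derives~\eqref{eq:nesterov} from the formula
$\E[y_iy_j]=\frac2\pi\arcsin\ip{\vec r_i,\vec r_j}$ for the hyperplane
rounding $\vec y=\sgn(\mat R\vec g)$ of Goemans and Williamson~\cite{GW},
together with the arcsine series and the Schur product theorem.  The method
of Rietz~\cite{Rietz}, in the form given by Alon and
Naor~\cite[Sec.~4]{AN}, is simpler.  It uses rotation invariance to establish
\begin{equation}\label{eq:rietz}
  \E\bigl[y_i\ip{\vec r_j,\vec g}\bigr]
  =\sqrt{2/\pi}\,\ip{\vec r_i,\vec r_j}\qquad\text{for all } i,j.
\end{equation}
With this identity, one computes the covariance matrix of
$\vec y-\sqrt{2/\pi}\,\mat R\vec g$ and notes that its inner product with
$\mat X\mat X^*$ is nonnegative.  Recent accounts follow this route;
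see~\cite[Sec.~3]{BKS} and~\cite[Exercise~12.13]{BSS}.

The weaker assertion that
$\alpha_\star\le\sqrt{\pi/2}\,\norm{\mat X}_{2\to1}$ is the little
Grothendieck theorem~\cite[Sec.~5b]{Pisier}.  It has a classical proof by the
Gaussian embedding of $\ell_2$ into $L_1$, which also needs only scalar
moments.  That assertion compares two optimal values, while
Theorem~\ref{thm:mdr} concerns the particular vectors that Algorithm~1
produces.

\subsection{Diagonal Multipliers}

Our only lemma, the relation $\mat X\mat X^*\mat R=\mat\Lambda\mat R$, is the
standard first-order condition for~\eqref{eq:sdp}.  It appears as
complementary slackness in Tropp's work on Pietsch
factorization~\cite[Sec.~3.3]{Tropp}, and it underlies the analysis of
low-rank SDP solvers by Mei et~al.~\cite{MMMO}.  We borrow two further ideas.
The comparison of $\vec y$ with $\sqrt{2/\pi}\,\mat R\vec g$ is due to Rietz,
and the inequality $\norm{\mat X\vec v}_1\ge\norm{\mat X^*\vec y}_2$ is taken
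from~\cite{MT}.  The contribution of this paper is to apply the first-order
condition before any expectation is taken, which yields the pointwise
bound~\eqref{eq:idea}.  We are not aware of an earlier analysis of sign
rounding that proceeds in this way.

\subsection{Comparison}

The Rietz method is already brief, and the gain here lies mainly in what the
proof requires.  The bivariate identity~\eqref{eq:rietz} and the covariance
computation are gone.  In their place is the fact that a unit vector
maximizes an inner product with $\vec b$ by pointing along $\vec b$.  The loss
in~\eqref{eq:idea} is visibly nonnegative, so Markov's inequality applies to
it directly, and the tail bound needs no upper estimate for
$\norm{\mat X\vec v}_1$.  We also dispense with the $\ell_\infty\to\ell_1$
norm.  (The smaller trial count noted in Section~\ref{sec:mdr} is incidental;
it can be recovered from~\eqref{eq:nesterov} as well.)

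Proposition~\ref{prop:ext} confirms that~\eqref{eq:rietz} is not being used in
disguise.  Let $\vec g$ be uniform on $\{\pm1\}^2$, and take
\[
  \mat X=\begin{bmatrix}1\\-1\end{bmatrix},\qquad
  \mat R=\begin{bmatrix}1&0\\4/5&3/5\end{bmatrix}.
\]
Then $y_1=y_2=g_1$, so $\mat X^*\vec y$ is always zero, although
$\trace(\mat X\mat X^*\mat R\mat R^*)=2/5$.  For random signs, then,
\eqref{eq:nesterov} and~\eqref{eq:rietz} both fail with every positive
constant, yet our argument still works at an optimal $\mat R$.  The example
also shows the price of the simplification: we do not
recover~\eqref{eq:nesterov} at arbitrary feasible points.
Theorem~\ref{thm:mdr} makes no claim about those points.

\appendix

\section{Proof of Theorem~\ref{thm:mdr}}
\label{sec:proof}

Throughout, $\mat R$ and $\alpha_\star$ come from Step~1 of Algorithm~1.  The
rows of $\mat R$ are unit vectors, and any matrix $\mat S$ with $n$ unit rows
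gives a feasible point $\mat S\mat S^*$ of~\eqref{eq:sdp}.  One supporting
result is needed.

\begin{lemma}\label{lem:diag}
  There is a matrix $\mat\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ with
  $\lambda_i\ge0$ and $\sum_i\lambda_i=\alpha_\star^2$ such that
  $\mat X\mat X^*\mat R=\mat\Lambda\mat R$.
\end{lemma}

\begin{proof}
  Put $\vec b_i=\sum_{j\ne i}\ip{\vec x_i,\vec x_j}\,\vec r_j$.  As a function
  of the unit vector $\vec r_i$ alone, the objective
  $\trace(\mat X\mat X^*\mat R\mat R^*)$ equals $2\ip{\vec r_i,\vec b_i}$
  plus a constant.  Optimality therefore forces
  $\vec b_i=\norm{\vec b_i}_2\,\vec r_i$.  Hence the $i$th row of
  $\mat X\mat X^*\mat R$, which is $\vec b_i+\norm{\vec x_i}_2^2\,\vec r_i$,
  equals $\lambda_i\vec r_i$ for some $\lambda_i\ge0$.  Finally,
  $\alpha_\star^2=\trace(\mat\Lambda\mat R\mat R^*)=\sum_i\lambda_i$.
\end{proof}

Here is the theorem again, followed by its proof.

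\begin{theorem}\label{thm:app}
  Let $c=\sqrt{2/\pi}$.  The output of Algorithm~1 satisfies
  $\alpha_\star\ge\norm{\mat X}_{2\to1}$ and, for each $\theta\le1$,
  \[
    \prob\bigl(\norm{\mat X\vec v_\star}_1\le\theta c\,\alpha_\star\bigr)
    \le\mathrm e^{-Kc^2(1-\theta^2)}.
  \]
\end{theorem}

\begin{proof}
  Given a unit vector $\vec u$, let $\vec s=\sgn(\mat X\vec u)$.  Since
  $\vec s\vec s^*$ is feasible for~\eqref{eq:sdp},
  \[
    \norm{\mat X\vec u}_1=\ip{\mat X^*\vec s,\vec u}
    \le\norm{\mat X^*\vec s}_2\le\alpha_\star .
  \]
  This proves the first claim.  In particular $\alpha_\star>0$, so the second
  claim is trivial for $\theta<0$.  Assume that $\theta\in[0,1]$.

  Consider a single trial $(\vec g,\vec y,\vec v)$, and set
  $\vec h=c\,\mat R\vec g$.  Then $\vec y=\sgn(\vec h)$, and
  Lemma~\ref{lem:diag} gives $\mat X\mat X^*\vec h=\mat\Lambda\vec h$.  Note
  that
  $\norm{\mat X\vec v}_1\ge\ip{\vec y,\mat X\vec v}=\norm{\mat X^*\vec y}_2$.
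  Expanding $\norm{\mat X^*(\vec y-\vec h)}_2^2\ge0$, we obtain
  \begin{equation}\label{eq:key}
    \norm{\mat X\vec v}_1^2
    \ \ge\ \norm{\mat X^*\vec y}_2^2
    \ \ge\ \ip{2\vec y-\vec h,\ \mat X\mat X^*\vec h}
    \ =\ \sum\nolimits_i\lambda_i\bigl(2\abs{h_i}-h_i^2\bigr)
    \ =\ \alpha_\star^2-L,
  \end{equation}
  where $L=\sum_i\lambda_i(1-\abs{h_i})^2\ge0$.

  Each $h_i=c\ip{\vec r_i,\vec g}$ is $c$ times a standard normal variable,
  and a standard normal variable has mean absolute value $c$.  Thus
  $\E\abs{h_i}=\E h_i^2=c^2$, and
  \begin{equation}\label{eq:mean}
    \E L=(1-c^2)\,\alpha_\star^2 .
  \end{equation}
  By~\eqref{eq:key} and Markov's inequality,
  \begin{align*}
    \prob\bigl(\norm{\mat X\vec v}_1\le\theta c\,\alpha_\star\bigr)
    &\le\prob\bigl(L\ge(1-\theta^2c^2)\,\alpha_\star^2\bigr)\\
    &\le\frac{1-c^2}{1-\theta^2c^2}
    =1-\frac{c^2(1-\theta^2)}{1-\theta^2c^2}
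    \le\mathrm e^{-c^2(1-\theta^2)} .
  \end{align*}
  The best of the $K$ independent trials fails to exceed
  $\theta c\,\alpha_\star$ only when all of them do, so we may raise this
  bound to the power $K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
  Repeat the preceding proof with $c=\kappa$.  The distribution of $\vec g$
  was used only in~\eqref{eq:mean}.  Now $\E\abs{h_i}\ge\kappa^2$ and
  $\E h_i^2\le\kappa^2$, so $\E L\le(1-\kappa^2)\,\alpha_\star^2$, which is
  all that Markov's inequality requires.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AN}
N.~Alon and A.~Naor.
Approximating the cut-norm via Grothendieck's inequality.
\emph{SIAM J. Comput.}, 35(4):787--803, 2006.

\bibitem{BKS}
A.~S. Bandeira, C.~Kennedy, and A.~Singer.
Approximating the little Grothendieck problem over the orthogonal and unitary
groups.
\emph{Math. Program.}, 160:433--475, 2016. arXiv:1308.5207.

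\bibitem{BSS}
A.~S. Bandeira, A.~Singer, and T.~Strohmer.
\emph{Mathematics of Data Science}.
arXiv:2607.11938, 2026.

\bibitem{GW}
M.~X. Goemans and D.~P. Williamson.
Improved approximation algorithms for maximum cut and satisfiability problems
using semidefinite programming.
\emph{J. ACM}, 42(6):1115--1145, 1995.

\bibitem{MT}
M.~McCoy and J.~A. Tropp.
Two proposals for robust PCA using semidefinite programming.
\emph{Electron. J. Stat.}, 5:1123--1160, 2011.
Numbering follows arXiv:1012.1086.

\bibitem{MMMO}
S.~Mei, T.~Misiakiewicz, A.~Montanari, and R.~I. Oliveira.
Solving SDPs for synchronization and MaxCut problems via the Grothendieck
inequality.
In \emph{Proc. Conference on Learning Theory}, 2017. arXiv:1703.08729.

\bibitem{Nesterov}
Yu.~Nesterov.
Semidefinite relaxation and nonconvex quadratic optimization.
\emph{Optim. Methods Softw.}, 9:141--160, 1998.

\bibitem{Pisier}
G.~Pisier.
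\emph{Factorization of Linear Operators and Geometry of Banach Spaces}.
CBMS Regional Conference Series in Mathematics 60, Amer. Math. Soc., 1986.

\bibitem{Rietz}
R.~E. Rietz.
A proof of the Grothendieck inequality.
\emph{Israel J. Math.}, 19:271--276, 1974.

\bibitem{Szarek}
S.~J. Szarek.
On the best constants in the Khinchin inequality.
\emph{Studia Math.}, 58(2):197--208, 1976.

\bibitem{Tropp}
J.~A. Tropp.
Column subset selection, matrix factorization, and eigenvalue optimization.
In \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms}, 2009.
Numbering follows arXiv:0806.4404.

\end{thebibliography}

\end{document}
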